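# Optimal Private Disclosure in Scalar Linear-Quadratic Stackelberg Mean Field Games and Teams over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the decentralized linear-quadratic Stackelberg mean field model of Cong, Shi and Wang, the followers never learn the leader's noise. We ask what the leader should tell them when it chooses, together with its control, arbitrary private, randomized and nonanticipative messages. We treat scalar states and any number $N\ge2$ of competing or cooperating followers, with mean field weight $\Gamma<1$ and under nondegeneracy conditions. The leader's optimal gain over a horizon $T$ is computed by quadratures, up to an error $O(\sqrt T)$. As one coupling constant grows, the best policy passes from silence to full disclosure and then to a private policy that beats every public one. This policy caps the followers' frequency response at a constant level, by means of band-limited Gaussian noises that cancel across the population. Every asymptotically optimal policy produces the same limiting spectrum of disagreement among the followers. In the third regime, no stable finite-dimensional linear system driven by white noise has this spectrum. For teams, the gain per unit time is the same for all $N\ge2$.

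**Keywords:** Stackelberg game, mean field games, social optima, information design, decentralized control, spectral factorization

**Mathematics Subject Classification:** 93E20, 49N10, 49N80, 91A23, 91A65

## 1 Introduction

*Mean field (MF) games* [12, 15] and *MF teams* [11] describe agents who interact through their average state. In a *Stackelberg MF game*, a leader commits to a strategy before these agents move. Moon and Başar [19] obtained approximate equilibria for a linear-quadratic (LQ) model in which the followers see the leader's noise. Cong, Shi and Wang [6] let each player see only its own noise, and constructed exact decentralized equilibria for arbitrary population sizes by de-aggregation.

In both works the followers' information is fixed. In [6], a follower tracks the leader's state $x_0$ but can react only to $\mathbb E[x_0]$. The leader knows $x_0$, has commitment power, and cares only about the average of the followers' states. It is therefore natural to ask what it should disclose, to whom, and how much it gains.

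This is a question of *information design* [13]. The static LQ theory is well developed. Bergemann and Morris [3] characterized the attainable Gaussian outcomes, and Miyashita and Ui [18] reduced the design problem to a semidefinite program. Smolin and Yamashita [21] certified optimal policies by duality. For symmetric games with a common state, they showed the optimality of informing a subset of the players, and also of Gaussian noises that cancel in the aggregate.

Less is known in dynamic models. Sayin, Akyol and Başar [20] solved multistage Gaussian problems with one receiver. Makris and Renou [16] characterized the attainable outcomes of multistage games, and Chahrour and Ulbricht [5] did so for linear economies by orthogonality conditions. Aïd et al. [1] studied an ergodic LQ model with a mean field of receivers, in which the sender selects the parameters of a linear observation device. Bergault, Cardaliaguet and Rainer [2] considered an informed MF leader who reveals information publicly through its control. Gu and Zhang [10] developed dynamic programming for the choice of a single filtration. Sun and Nayyar [22] let a designer choose both actions and private messages, by a procedure that is globally optimal for myopic agents. We know of no earlier explicit optimum over all private policies when the receivers are forward-looking and interacting and the sender also controls its state.

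In this paper we obtain such an optimum for the scalar model of [6], as $T\to\infty$. Throughout, $N\ge2$ and (A1)–(A3) below hold. In particular $\Gamma<1$, and the leader is either stable, or unstable and controllable with a drift coefficient different from the followers'. The main contributions are as follows.

- **The optimal gain** (Theorem 3.2). Let $k(\omega)$ be the frequency response of followers who foresee $x_0$. If $k\le0$, silence is optimal. Otherwise the leader should replace $k$ by $\min\{k,\theta_*\}$, where $\theta_*\in(1,2)$ solves one scalar equation. We give the gain and a policy attaining it up to $O(\sqrt T)$. The competing policies need not be linear, Gaussian, stationary or symmetric.
- **The need for private, band-limited noise** (Theorems 3.3 and 3.4). Above an explicit threshold, private messages beat all public ones. Every asymptotically optimal policy then makes the followers disagree, and the limiting spectrum of this disagreement is unique and band-limited.
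- **Population size and cooperation** (Theorems 4.1 and 4.2). Two cooperating followers yield the same gain per unit time as any larger team. When disclosure is useful, the sign of $\Gamma$ decides whether competing followers yield more or less.

Several ideas are borrowed. Dual certificates and cancelling noises come from [21], and the use of orthogonality conditions from [3, 5]. Positive real multipliers are standard in robust control [17], and the cap resembles reverse water-filling [7]. The main new step is Lemma 3.2, which solves in closed form the nonlinear boundary problem that the leader's control creates for the multiplier. Its trigonometric form is reminiscent of commutative Wiener–Hopf factorization [8, 14].

Section 2 formulates the problem. Sections 3 and 4 treat games and teams, Section 5 gives examples, and Section 6 concludes.

We use the following notation. For a vector $(X_1,\dots,X_N)$, put $X^{(N)}=\frac1N\sum_iX_i$ and $\tilde X_i=X_i-X^{(N)}$. We write $\langle f,g\rangle=\mathbb E\int_0^\infty fg\,dt$ and $\|f\|^2=\langle f,f\rangle$, with processes on $[0,T]$ extended by zero. The norm of $L^2(\Omega)$ is $|\cdot|_2$. Constants $c,C$ and the symbol $O(\cdot)$ do not depend on $T\ge1$ or on the leader's strategy.

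A hat denotes the Laplace transform. Integrals in $\omega$ are over $\mathbb R$, with $s=\mathrm i\omega$. The Hardy spaces $\mathbb H^2,\mathbb H^\infty$ of $\{\operatorname{Re}s>0\}$ are restricted to functions with $F(\bar s)=\overline{F(s)}$. For the constant $\alpha>0$ defined in (3.1), put
$$P(d\omega)=\frac{\alpha\,d\omega}{\pi(\alpha^2+\omega^2)},\qquad \mathrm{GM}(\Delta)=\exp\int\log\Delta\,dP .$$
We use these classical facts [9].

- **(H1)** Each $z\in\mathbb H^\infty$ acts on $L^2(\mathbb R)$ as a bounded, causal, shift-invariant operator $h\mapsto zh$ that commutes with differentiation.
- **(H2)** A nonzero $F\in\mathbb H^2$ is nonzero a.e. on the axis and satisfies $|F(\alpha)|\le \mathrm{GM}(|F|)$. Equality holds for outer functions; for example $\mathrm{GM}(c^2+\omega^2)=(\alpha+c)^2$ for $c>0$. A positive even function with $P$-integrable logarithm is the modulus of an outer function, which is bounded if the modulus is.
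- **(H3)** A real even function that is Lipschitz on the compactified axis, viewed as a circle, is the real part of a function in $\mathbb H^\infty$ that is continuous up to the boundary, including $\infty$.

## 2 Problem formulation

All states, controls and coefficients are real scalars. The leader and the followers $i=1,\dots,N$, $N\ge2$, obey
$$
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+f_0)\,dt+D_0\,dW_0,&x_0(0)&=\xi_0,\\
dx_i&=(Ax_i+Bu_i+f)\,dt+D\,dW_i,&x_i(0)&=\xi_i .
\end{aligned}\tag{2.1}
$$
Their costs are
$$
\begin{aligned}
J_0&=\tfrac12\mathbb E\int_0^T\big[Q_0(x_0-\Gamma_0x^{(N)}-\eta_0)^2+R_0u_0^2\big]dt,\\
J_i&=\tfrac12\mathbb E\int_0^T\big[Q(x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta)^2+Ru_i^2\big]dt .
\end{aligned}\tag{2.2}
$$
Here $f_0,f,\eta_0,\eta$ are deterministic continuous functions on $[0,\infty)$, and the other coefficients are constant. We assume the following.

**(A1)** The square-integrable variables $\xi_0,\dots,\xi_N$, the Brownian motions $W_0,\dots,W_N$ and a uniform random variable $\zeta$ are independent.

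**(A2)** $Q,R,Q_0,R_0>0$, $B\ne0$, $D_0\neq0$ and $\Gamma<1$.

**(A3)** Either $A_0<0$, or else $A_0>0$, $B_0\ne0$ and $A_0\ne A$.

Let $\mathcal F^i_t=\sigma(\xi_i,W_i(r),r\le t)$ and $\mathcal H_t=\mathcal F_t^0\vee\sigma(\zeta)$. All $\sigma$-algebras are completed. The variable $\zeta$ is the leader's randomization device.

**Definition 2.1.** A *disclosure policy* is a family of filtrations $\mathcal G^1,\dots,\mathcal G^N$ with $\mathcal G^i_t\subset\mathcal H_t$. It is *public* if they coincide, *silent* if they are trivial, and *full* if they all equal $\mathcal H$. A *strategy* of the leader consists of a policy and a square-integrable $\mathcal H$-adapted control $u_0$. Follower $i$ then uses a square-integrable control adapted to $\mathcal F^i\vee\mathcal G^i$.

The silent policy gives the model of [6]. We study two problems.

**(PG)** Minimize $J_0$ over strategies when the followers play a Nash equilibrium.

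**(PS)** Minimize $J_0$ over strategies when the followers minimize $\sum_iJ_i$.

The followers' response will be shown to be unique. In either problem, let $V_T$, $V_T^{\rm pub}$ and $V_T^{\rm sil}$ be the infima of $J_0$ over all, public and silent strategies. A family of strategies indexed by $T$ is *asymptotically optimal* if $J_0=V_T+o(T)$.

## 3 LQ Stackelberg MF games with disclosure

In this section $q=\tilde q=(1-\Gamma/N)Q>0$. We keep two symbols because they differ for teams. Put $b=B^2/R$ and
$$
\begin{gathered}
\mu^2=A^2+b(1-\Gamma)q,\qquad \nu^2=A^2+b\tilde q,\qquad \gamma=bq\Gamma_0\Gamma_1,\qquad k(\omega)=\frac{\gamma}{\mu^2+\omega^2},\\
\beta=B_0^2Q_0/R_0,\qquad a=|A_0|,\qquad\alpha=\sqrt{a^2+\beta},\qquad p=\frac1{\alpha-A_0},
\end{gathered}\tag{3.1}
$$
with $\mu,\nu>0$. Note that $\beta p^2=1+2A_0p$ and $A_0-\beta p=-\alpha$.

### 3.1 MF games for the $N$ followers

Fix a strategy. Let $X_0=x_0-\mathbb Ex_0$ and $U=\pm\sqrt{R_0/Q_0}\,(u_0-\mathbb Eu_0)$, with the sign chosen so that
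$$dX_0=(A_0X_0+\sqrt\beta\,U)\,dt+D_0\,dW_0 .$$
Let $\mathcal V$ be the space of vectors $\varphi$ with $\varphi_i(t)=\int_0^t\dot\varphi_i\,dr$, where $\dot\varphi_i$ is square-integrable and $\mathcal G^i$-adapted. Put $\|\varphi\|_{\mathcal V}^2=\frac1N\sum_i(\|\varphi_i\|^2+\|\dot\varphi_i\|^2)$ and
$$
\begin{aligned}
\mathfrak a(X,\varphi)&=\frac1N\sum_i\Big[\langle\dot X_i-AX_i,\dot\varphi_i-A\varphi_i\rangle+b\tilde q\langle\tilde X_i,\tilde\varphi_i\rangle\Big]+b(1-\Gamma)q\langle X^{(N)},\varphi^{(N)}\rangle\\
&=\frac1N\sum_i\Big[\langle\dot X_i,\dot\varphi_i\rangle+\nu^2\langle\tilde X_i,\tilde\varphi_i\rangle-A\,\mathbb E[X_i(T)\varphi_i(T)]\Big]+\mu^2\langle X^{(N)},\varphi^{(N)}\rangle .
\end{aligned}
$$
The first line shows that $\mathfrak a(X,X)\ge c\|X\|_{\mathcal V}^2$, uniformly in $T$.

**Theorem 3.1.** *Under (A1)–(A2), the followers have a unique Nash equilibrium for every strategy. In this equilibrium,*
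$$J_0=J^\flat(\mathbb Eu_0)+\tfrac12Q_0\,\mathcal J_T,\qquad \mathcal J_T=\|X_0-X^{(N)}\|^2+\|U\|^2 .\tag{3.2}$$
*Here $J^\flat$ is a nonnegative, uniformly convex quadratic functional that does not depend on the policy, and $X\in\mathcal V$ is the unique solution of*
$$\mathfrak a(X,\varphi)=\gamma\langle X_0,\varphi^{(N)}\rangle\qquad\text{for all }\varphi\in\mathcal V.\tag{3.3}$$

*Proof.* The cost $J_i$ is convex in $u_i$. It has the same derivative in $u_i$ as the uniformly convex functional
$$\Phi=\frac12\mathbb E\int_0^T\Big[\sum_i(Ru_i^2+\tilde q\,\tilde x_i^2)+\frac{Nq}{1-\Gamma}\big((1-\Gamma)x^{(N)}-\Gamma_1x_0-\eta\big)^2\Big]dt .\tag{3.4}$$
So the minimizer of $\Phi$ is the only equilibrium. It is characterized by
$$\mathbb E\Big[Ru_i(t)+B\int_t^Te^{A(r-t)}\big(\tilde q\tilde x_i+q((1-\Gamma)x^{(N)}-\Gamma_1x_0-\eta)\big)dr\,\Big|\,\mathcal F^i_t\vee\mathcal G_t^i\Big]=0 .\tag{3.5}$$

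Let $(u_i^\flat,x_i^\flat)$ minimize $\Phi$ over $\mathcal F^i$-adapted controls, with $x_0$ replaced by $\mathbb Ex_0$. Let $(u_i',x_i')$ minimize $\Phi$ over $\mathcal G^i$-adapted controls, with $x_0$ replaced by $X_0$ and $\xi_i=f=D=\eta=0$. Each pair satisfies (3.5) for its own data and filtration.

The first pair is measurable with respect to $\bigvee_{j\ge1}\mathcal F_T^j$, and the second with respect to $\mathcal H_T$. These $\sigma$-algebras are independent. Hence both conditional expectations are unchanged on passing to $\mathcal F^i_t\vee\mathcal G^i_t$, and $u_i^\flat+u_i'$ satisfies (3.5).

The process $X_i=\Gamma_0x_i'$ satisfies (3.3). Testing with $\varphi=\mathbb EX$ gives $\mathbb EX=0$. By independence, the cross terms in $J_0$ vanish, which gives (3.2). $\square$

Thus $X_i$ is $\Gamma_0$ times the part of $x_i$ caused by the messages. The mean control is optimized separately, exactly as in the model of [6]. It remains to minimize $\mathcal J_T$.

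Under silence $X=0$, and this is a scalar LQ problem. Its Riccati solution converges exponentially to $p$, so
$$\inf\nolimits_{\rm silent}\mathcal J_T=pD_0^2T+O(1).\tag{3.6}$$

**Lemma 3.1.** *Under (A1)–(A3), $\|X_0\|+\|X\|_{\mathcal V}\le CL$, where $L=\sqrt{\mathcal J_T+T}$.*

*Proof.* By (3.3), $\|X\|_{\mathcal V}\le C\|X_0\|$. If $A_0<0$, variation of constants gives $\|X_0\|\le CL$.

Let $A_0>0$. Solving backward gives $X_0(t)=e^{-A_0(T-t)}X_0(T)+\varrho(t)$ with $\|\varrho\|+\sup_t|\varrho(t)|_2\le CL$. Hence
$$\|X_0\|\le C(|X_0(T)|_2+L).$$
Put $v=\dot X^{(N)}-AX^{(N)}$. By (3.5) for $u_i'$, we have $|v(t)|_2\le C\sqrt{T-t}\,\|X_0\|$ for a.e. $t\in[T-1,T]$. The error $e=X_0-X^{(N)}$ has $\|e\|\le L$ and satisfies
$$de=\big(Ae+(A_0-A)X_0+\sqrt\beta U-v\big)dt+D_0\,dW_0 .$$
Integrate this against a smooth probability density supported in $(T-\delta,T)$, with $\delta\le1$, and integrate by parts on the left. This gives
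$$|A_0-A|\,e^{-A_0}|X_0(T)|_2\le C\sqrt\delta\,\|X_0\|+C_\delta L .$$
Since $A_0\ne A$, a small fixed $\delta$ completes the proof. $\square$

### 3.2 A lower bound for the leader

In Subsections 3.2 and 3.3 we assume $\gamma>0$. For $z\in\mathbb H^\infty$, put $Z=1+z$ and
$$\Delta_z=1+\frac{2\operatorname{Re}z}{k}-\frac{\beta|Z|^2}{\alpha^2+\omega^2}.$$
Call $z$ a *multiplier* in either of two cases:

- $\Delta_z\ge c(1+\omega^2)$ for some $c>0$;
- $\Delta_z\ge0$ and $Z(\alpha)=0$.

Define
$$y(z)=\frac{2\alpha Z(\alpha)^2}{4\alpha^2\mathrm{GM}(\Delta_z)+\beta Z(\alpha)^2},\tag{3.7}$$
with $y(z)=0$ when $Z(\alpha)=0$.

Let $\mathbb W$ be the space of functions in $W^{1,2}(\mathbb R)$ that vanish on $(-\infty,0]$. For deterministic $(\upsilon,h)\in L^2(0,\infty)\times\mathbb W$, define
$$
\begin{gathered}
Kh(t)=\int_t^\infty e^{-\alpha(r-t)}(Zh)(r)\,dr,\\
\mathcal Q(\upsilon,h)=\|\upsilon\|^2-2\sqrt\beta\langle\upsilon,Kh\rangle+\frac1{2\pi}\int\Big(1+\frac{2\operatorname{Re}z}k\Big)|\hat h|^2d\omega .
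\end{gathered}
$$
We have $Kh(0)=Z(\alpha)\hat h(\alpha)$, and $Kh(t)=e^{\alpha t}Kh(0)$ for $t<0$. Parseval's identity therefore gives
$$\mathcal Q=\|\upsilon-\sqrt\beta Kh\|^2+\frac1{2\pi}\int\Delta_z|\hat h|^2d\omega+\frac\beta{2\alpha}Kh(0)^2 .$$
When $Z(\alpha)\ne0$, Jensen's inequality and (H2) bound the middle term below by $2\alpha\,\mathrm{GM}(\Delta_z)\hat h(\alpha)^2$. Thus every multiplier satisfies
$$\mathcal Q\ge0,\qquad\mathcal Q(\upsilon,h)-2\lambda\,Kh(0)\ge-\lambda^2y(z)\quad(\lambda\in\mathbb R).\tag{3.8}$$
For $\lambda=1$, equality holds if $\upsilon=\sqrt\beta Kh$, $Kh(0)=y(z)$, $\hat h$ is outer, and $(\alpha^2+\omega^2)\Delta_z|\hat h|^2$ is constant.

Introduce the taper $\chi(t)=\min\{1,(T-t)^+/\sqrt T\}$. The *disagreement spectrum* $S_T$ of a strategy, and a linear functional of it, are
$$S_T(\omega)=\frac1{NT}\sum_i\mathbb E\big|\widehat{\chi\tilde X_i}(\mathrm i\omega)\big|^2,\qquad \mathcal D_T(z)=\frac1{\pi\gamma}\int(\nu^2+\omega^2)\operatorname{Re}z\;S_T\,d\omega .$$

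**Proposition 3.1.** *Assume (A1)–(A3) and $\gamma>0$. Fix a multiplier $z$ and a constant $C_0$. Every strategy with $\mathcal J_T\le C_0T$ satisfies*
$$\mathcal J_T/T\ge D_0^2\big(p-y(z)\big)+\mathcal D_T(z)-O(T^{-1/2}).\tag{3.9}$$

*Proof.* By Lemma 3.1, $\|X_0\|+\|X\|_{\mathcal V}=O(\sqrt T)$. Put
$$g=\chi X_0,\qquad h_i=\chi X_i,\qquad h=h^{(N)},\qquad\upsilon=\chi U+\sqrt\beta\,p\,g .$$

*Step 1: the followers' conditions.* By (H1), $\psi_i=zh_i$ and its derivative are $\mathcal G^i$-adapted. So $\varphi_i=\chi\psi_i$ is a test function in (3.3), and it vanishes at $T$. We have
$$\dot X_i\dot\varphi_i=\dot h_i\dot\psi_i+\dot\chi(\dot X_i\psi_i-X_i\dot\psi_i).$$
The last term contributes $O(\sqrt T)$ because $|\dot\chi|\le T^{-1/2}$. Parseval's identity turns (3.3) into
$$2\langle g,zh\rangle=\frac1{2\pi}\mathbb E\int\frac{2\operatorname{Re}z}k|\hat h|^2d\omega+T\mathcal D_T(z)+O(\sqrt T).\tag{3.10}$$

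*Step 2: the leader's dynamics.* On $[0,\infty)$,
$$dg=(-\alpha g+\sqrt\beta\upsilon+\dot\chi X_0)\,dt+D_0\chi\,dW_0,\qquad\|\dot\chi X_0\|=O(1).$$
Itô's formula for $pg^2$ gives
$$\|g\|^2+\|\chi U\|^2=\|\upsilon\|^2+pD_0^2T+O(\sqrt T).$$
Variation of constants gives
$$\langle g,Zh\rangle=\sqrt\beta\langle\upsilon,Kh\rangle+D_0I+O(\sqrt T),\qquad I=\Big\langle Zh,\int_0^{\cdot}e^{-\alpha(\cdot-r)}\chi(r)\,dW_0(r)\Big\rangle .$$
Since $\mathcal J_T\ge\|g-h\|^2+\|\chi U\|^2$, these identities and (3.10) yield
$$\mathcal J_T\ge pD_0^2T+\mathbb E\mathcal Q(\upsilon,h)-2D_0I+T\mathcal D_T(z)-O(\sqrt T).\tag{3.11}$$

*Step 3: causality.* The pair $(\upsilon,h)$ is a square-integrable random element of the Hilbert space $L^2(0,\infty)\times\mathbb W$. Write its orthogonal projection onto Wiener integrals as $\int_0^T(\upsilon_r,h_r)\,dW_0(r)$, with deterministic $(\upsilon_r,h_r)$.

The restriction of $(\upsilon,h)$ to $[0,t]$ is independent of the increments of $W_0$ after $t$. Hence $(\upsilon_r,h_r)$ vanishes on $[0,r]$ for a.e. $r$. As $\mathcal Q$ is a bounded nonnegative quadratic form,
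$$\mathbb E\mathcal Q(\upsilon,h)\ge\int_0^T\mathcal Q(\upsilon_r,h_r)\,dr,\qquad I=\int_0^T\chi(r)\,Kh_r(r)\,dr .$$
Shift $(\upsilon_r,h_r)$ back by $r$ and apply (3.8) with $\lambda=D_0\chi(r)$. This gives $\mathbb E\mathcal Q-2D_0I\ge-D_0^2y(z)T$, and (3.9) follows from (3.11). $\square$

If $\operatorname{Re}z\ge0$, then $\mathcal D_T(z)\ge0$ and (3.9) bounds all policies. For a public policy, uniqueness and symmetry give $\tilde X_i=0$, so every multiplier gives a bound.

### 3.3 Construction of the multiplier

Let $w(\omega,v)=a^2+\omega^2+\beta(v-1)^2$. For a number $\theta$ and a bounded continuous function $\kappa>0$, define
$$\mathcal B(\theta,\kappa)=\int\Big(\int_1^\theta+\int_1^{\kappa(\omega)}\Big)\frac{dv}{w}\,d\omega=\int\!\!\int_{2-\theta}^{\kappa(\omega)}\frac{dv}{w}\,d\omega .\tag{3.12}$$
The second form follows from the symmetry $v\mapsto2-v$. For $\theta>0$, define also
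$$
\begin{gathered}
\mathcal S(\theta,\kappa)=\frac\alpha\pi\int\Big(\int_1^\theta+\int_1^{\kappa(\omega)}\Big)\frac{v-1}{v}\,\frac{dv}{w}\,d\omega\ge0,\\
\mathcal Y(\theta,\kappa)=\frac{2\alpha}{(\alpha+a)^2e^{\mathcal S(\theta,\kappa)}+\beta}.
\end{gathered}\tag{3.13}
$$
Call the pair $(\theta,\kappa)$ *balanced* if $\mathcal B(\theta,\kappa)=0$.

**Lemma 3.2.** *Let $(\theta,\kappa)$ be balanced, with $\theta\ge0$ and $\kappa=\min\{\lambda k,\bar\kappa\}$ for some $\lambda>0$ and $0<\bar\kappa\le\infty$. There is $z\in\mathbb H^\infty$ with the following properties, where*
$$\Delta=1+\frac{2\operatorname{Re}z}\kappa-\frac{\beta|Z|^2}{\alpha^2+\omega^2}.$$

*(i) On the axis, $\operatorname{Re}z$ has the sign of $\theta-\kappa$, and vanishes where $\kappa=\theta$.*

*(ii) If $\theta=0$, then $\Delta=0$ and $Z(\alpha)=0$.*

*(iii) If $\theta>0$, then $c\le\Delta/(1+\omega^2)\le C$, $Z(\alpha)>0$, and*
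$$4\alpha^2\,\mathrm{GM}(\Delta)=(\alpha+a)^2e^{\mathcal S(\theta,\kappa)}Z(\alpha)^2 .\tag{3.14}$$
*Moreover, there is $F\in\mathbb H^\infty$ with*
$$F\Delta=\frac1\kappa-\frac{\beta\overline Z}{\alpha^2+\omega^2}\ \text{ on the axis},\qquad F(\alpha)=\frac1{Z(\alpha)} .\tag{3.15}$$

*Proof. Step 1: definition.* Put $\epsilon(s)=\beta/(a^2-s^2)$, $\rho_1=\theta-1$ and $\rho_2=\kappa-1$. On the axis, $\epsilon\ge0$ and $\beta/(\alpha^2+\omega^2)=\epsilon/(1+\epsilon)$. By (H3), there is $Y\in\mathbb H^\infty$, continuous up to the boundary, with
$$2\operatorname{Re}Y(\mathrm i\omega)=\sum_{j=1}^2\int_0^{\rho_j}\frac{dv}{1+\epsilon v^2}.$$
Poisson's formula gives $Y(a)=\frac a{2\pi}\mathcal B(\theta,\kappa)=0$. Hence $\epsilon Y$ is analytic in the half-plane, continuous up to the boundary, and zero at $\infty$. Define
$$\mathsf c=\cos\sqrt{\epsilon Y^2},\qquad \mathsf s=Y\,\frac{\sin\sqrt{\epsilon Y^2}}{\sqrt{\epsilon Y^2}},\qquad m=\mathsf c+\rho_1\epsilon\,\mathsf s,\qquad n=\rho_1\mathsf c-\mathsf s .$$
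The cosine and the quotient are entire functions of $\epsilon Y^2$. So $\mathsf c,\mathsf s,\epsilon\mathsf s,m,n$ are analytic and continuous up to the boundary, and $m(\infty)=1$. We shall take
$$z=n/m,\qquad\text{and, if }\theta>0,\qquad F=m(\mathsf c-\epsilon\mathsf s)/\theta .\tag{3.16}$$

*Step 2: boundary values.* On the axis put $\sigma_j=\sqrt{1+\epsilon\rho_j^2}$. We claim that $\operatorname{Re}m>0$ there, and that
$$|m|^2-\epsilon|n|^2=\frac{\sigma_1}{\sigma_2}(1+\epsilon\rho_1\rho_2),\qquad 2\operatorname{Re}(n\overline m)=\frac{\sigma_1}{\sigma_2}(\rho_1-\rho_2),\tag{3.17}$$
$$\overline m-\epsilon\rho_2\overline n=\sigma_1\sigma_2\,\mathsf c,\qquad\rho_2\overline m+\overline n=\sigma_1\sigma_2\,\mathsf s .\tag{3.18}$$
For $\beta=0$ this is immediate, since $m=1$ and $n=\rho_1-Y$.

For $\beta>0$, put $\tau=\sqrt\epsilon$, $\vartheta_j=\arctan(\tau\rho_j)$ and $\phi=\vartheta_1-\tau Y$. Then $\sigma_j=1/\cos\vartheta_j$ and $2\operatorname{Re}(\tau Y)=\vartheta_1+\vartheta_2$. Therefore
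$$m=\sigma_1\cos\phi,\qquad\tau n=\sigma_1\sin\phi,\qquad\phi+\overline\phi=\vartheta_1-\vartheta_2,\qquad\overline\phi+\vartheta_2=\tau Y .$$
Since $|\operatorname{Re}\phi|<\pi/2$, we have $\operatorname{Re}m>0$. The addition formulas for the cosine and sine of $\phi+\overline\phi$ give (3.17). Those for $\overline\phi+\vartheta_2$ give (3.18).

By the minimum principle, $\operatorname{Re}m\ge c>0$ on the closed half-plane. Thus $m$ is outer, and $z,F\in\mathbb H^\infty$. The second identity in (3.17) proves (i).

Next, (3.17) gives
$$
\begin{aligned}
\kappa(1+\epsilon)|m|^2\Delta&=(1+\rho_2)(|m|^2-\epsilon|n|^2)+2(1-\epsilon\rho_2)\operatorname{Re}(n\overline m)\\
&=\frac{\sigma_1}{\sigma_2}(1+\rho_1)(1+\epsilon\rho_2^2)=\theta\sigma_1\sigma_2 .
\end{aligned}\tag{3.19}
$$
This proves that $\Delta=0$ in (ii), and the bounds on $\Delta$ in (iii). By (3.18),
$$(1+\epsilon)\overline m-\epsilon\kappa(\overline m+\overline n)=\sigma_1\sigma_2(\mathsf c-\epsilon\mathsf s).$$
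Dividing by $\kappa(1+\epsilon)\overline m$ and using (3.19) gives the first identity in (3.15).

*Step 3: values at $\alpha$.* If $\beta>0$, then $\epsilon(\alpha)=-1$, so $\mathsf c=\cosh Y$ and $\mathsf s=\sinh Y$ at $\alpha$. If $\beta=0$, then $Y(\alpha)=Y(a)=0$. In both cases,
$$m(\alpha)Z(\alpha)=\theta e^{-Y(\alpha)},\qquad(\mathsf c-\epsilon\mathsf s)(\alpha)=e^{Y(\alpha)} .$$
This proves the assertions about $Z(\alpha)$ and $F(\alpha)$.

Finally, let $\theta>0$. We have $\mathrm{GM}(|m|)=m(\alpha)$ and $Y(\alpha)=\int\operatorname{Re}Y\,dP$. So (3.19) gives
$$\log\frac{\mathrm{GM}(\Delta)}{Z(\alpha)^2}=\int\big[l(\rho_1)+l(\rho_2)-\log(1+\epsilon)\big]dP,$$
where
$$l(\rho)=\tfrac12\log(1+\epsilon\rho^2)-\log(1+\rho)+\int_0^\rho\frac{dv}{1+\epsilon v^2}=\int_0^\rho\frac{(1+\epsilon)\,v\,dv}{(1+v)(1+\epsilon v^2)} .$$
The integral of $l(\rho_1)+l(\rho_2)$ against $P$ is $\mathcal S(\theta,\kappa)$. Also $\mathrm{GM}(1+\epsilon)=4\alpha^2/(\alpha+a)^2$. This proves (3.14). $\square$

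The function $\theta\mapsto\mathcal B(\theta,\min\{k,\theta\})$ is continuous and strictly increasing on $(0,\infty)$. By (3.12), it is negative at $1$ and positive at $2$. Let $\theta_*\in(1,2)$ be its zero, and put
$$\kappa_*=\min\{k,\theta_*\},\qquad y_*=\mathcal Y(\theta_*,\kappa_*).\tag{3.20}$$

**Lemma 3.3.** *If $(\theta,\kappa)$ is balanced, $\theta>0$ and $0<\kappa\le k$, then $\mathcal Y(\theta,\kappa)\le y_*$. Equality holds only for $(\theta_*,\kappa_*)$.*

*Proof.* On balanced pairs, we may replace $(v-1)/v$ in (3.13) by $1/\theta_*-1/v$, since the difference is constant. The function
$$x\mapsto\int_1^x\Big(\frac1{\theta_*}-\frac1v\Big)\frac{dv}w$$
decreases strictly up to $\theta_*$ and increases strictly afterward. Its unique minimizer is $\theta_*$ on $(0,\infty)$, and $\kappa_*(\omega)$ on $(0,k(\omega)]$. $\square$

### 3.4 Optimal strategy of the leader

Let $\gamma>0$. Let $(\theta,\kappa)$ be either $(\theta_*,\kappa_*)$ or a balanced pair $(\theta,k)$ with $\theta>0$, and take $z$ from Lemma 3.2. In both cases $\operatorname{Re}z/\kappa=\operatorname{Re}z/k$, by part (i). Hence $\Delta_z=\Delta$, $z$ is a multiplier, and $y:=y(z)=\mathcal Y(\theta,\kappa)$.

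Let $H$ be the outer function with
$$|H|^2=\frac{c_H}{(\alpha^2+\omega^2)\Delta},\qquad Z(\alpha)H(\alpha)=y .\tag{3.21}$$
The second condition fixes $c_H=4\alpha^2\mathrm{GM}(\Delta)H(\alpha)^2$. Both $(1+s)^2H$ and its reciprocal belong to $\mathbb H^\infty$. In particular, $H=\hat h$ for some $h\in\mathbb W$.

On $[0,\infty)$ put $\upsilon=\sqrt\beta Kh$, and let $g$ solve $\dot g=-\alpha g+\sqrt\beta\upsilon$ with $g(0)=1$. Its Laplace transform is
$$G(s)=\frac{\alpha-s+\beta\,(Z(s)H(s)-y)}{\alpha^2-s^2}.$$

The leader's strategy is built in three steps.

1. Using $\zeta$, extend $W_0$ to negative times. Let $X_0^*$, $X^{*(N)}$ and $\upsilon^*$ be the stationary processes $D_0\int_{-\infty}^tj(t-r)\,dW_0(r)$ with $j=g$, $h$ and $\upsilon$, respectively.

2. Using $\zeta$ again, draw centered stationary Gaussian processes $\varepsilon_1,\dots,\varepsilon_N$, independent of each other and of the extended $W_0$. Each has covariance $\frac1{2\pi}\int e^{\mathrm i\omega t}S_*\,d\omega$, where
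$$S_*(\omega)=D_0^2\gamma\Big(\frac1\kappa-\frac1k\Big)\frac{|H|^2}{\nu^2+\omega^2}.\tag{3.22}$$

3. Use the mean control that minimizes $J^\flat$, and set
$$
\begin{gathered}
U=\upsilon^*-\sqrt\beta\,pX_0,\qquad X_i^*=X^{*(N)}+\sqrt{\tfrac N{N-1}}\;\tilde\varepsilon_i,\\
\mathcal G_t^i=\sigma\big(X_i^*(r),\,0\le r\le t\big).
\end{gathered}\tag{3.23}
$$

Thus each follower privately receives a recommended path. The noises sum to zero, and each has spectral density $S_*$. For the pair $(\theta_*,\kappa_*)$,
$$S_*(\omega)=D_0^2\,\frac{(\gamma/\theta_*-\mu^2-\omega^2)^+}{\nu^2+\omega^2}\,|H|^2,\tag{3.24}$$
which has compact support.

**Proposition 3.2.** *Under (A1)–(A3), the strategy (3.23) satisfies*
$$\|X-X^*\|_{\mathcal V}=O(1),\qquad\mathcal J_T=D_0^2(p-y)T+O(\sqrt T).$$
*If $\kappa=k$, the same holds with the full policy in place of the one in (3.23).*

*Proof. Step 1: a Wiener–Hopf identity.* Put $M=\overline H/\kappa-\overline G$ on the axis. By (3.15) and (3.21),
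$$HM=\frac{c_HF(s)-(\alpha+s-\beta y)H(s)}{\alpha^2-s^2}.$$
The numerator belongs to $\mathbb H^\infty$. It vanishes at $\alpha$, because (3.7) gives
$$c_HF(\alpha)=\frac{4\alpha^2\mathrm{GM}(\Delta)\,y}{Z(\alpha)^2}\,H(\alpha)=(2\alpha-\beta y)H(\alpha).$$
Hence $(1+s)^2HM\in\mathbb H^\infty$, and so $M\in\mathbb H^\infty$.

*Step 2: the recommendations are followed.* Define
$$\Pi(t)=\int_t^\infty e^{-\nu(r-t)}\big[(\nu^2-\mu^2)X^{*(N)}+\gamma X_0^*\big]dr,\qquad e_i=\dot X_i^*+\nu X_i^*-\Pi .$$
The transfer function from $D_0\,dW_0$ to $e_i$ is $\gamma(H/k-G)/(\nu-s)$. The cross-spectral density of $e_i$ and $X_i^*$ is therefore
$$(\nu+s)S_*+D_0^2\gamma\,\frac{(H/k-G)\overline H}{\nu-s}=D_0^2\gamma\,\overline{\Big(\frac{HM}{\nu+s}\Big)} .$$
By Step 1 and Cauchy's theorem, $\mathbb E[e_i(t)X_i^*(r)]=0$ for $r\le t$. The processes are jointly Gaussian and centered, so $\mathbb E[e_i(t)\mid\mathcal G^i_t]=0$.

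If $\kappa=k$, there is no added noise, and the transfer function is the conjugate of $\gamma M/(\nu+s)\in\mathbb H^2$. Then $e_i(t)$ is a Wiener integral over $(t,\infty)$, so also $\mathbb E[e_i(t)\mid\mathcal H_t]=0$.

Consequently $\langle e_i,\dot\varphi_i+\nu\varphi_i\rangle=0$ for every $\varphi\in\mathcal V$. Integration by parts gives
$$\mathfrak a(X^*,\varphi)-\gamma\langle X_0^*,\varphi^{(N)}\rangle=\frac1N\sum_i\mathbb E\big[\big(\Pi(T)-(\nu+A)X_i^*(T)\big)\varphi_i(T)\big].$$
The right side is $O(\|\varphi\|_{\mathcal V})$, by stationarity and the trace inequality on $[T-1,T]$.

Also $X_0-X_0^*=e^{-\alpha t}(X_0(0)-X_0^*(0))$ has norm $O(1)$. The vector with components $X_i^*-e^{-t}X_i^*(0)$ belongs to $\mathcal V$. It therefore satisfies (3.3) up to $O(\|\varphi\|_{\mathcal V})$, and coercivity gives $\|X-X^*\|_{\mathcal V}=O(1)$.

*Step 3: the cost.* By Step 2 and stationarity,
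$$\mathcal J_T=D_0^2T\big(\|g-h\|^2+\|\upsilon-\sqrt\beta pg\|^2\big)+O(\sqrt T).$$
Differentiating $pg^2$ gives $\|g\|^2+\|\upsilon-\sqrt\beta pg\|^2=p+\|\upsilon\|^2$. By Cauchy's theorem $\int zHM\,d\omega=0$, that is,
$$\langle g,zh\rangle=\frac1{2\pi}\int\frac{\operatorname{Re}z}k\,|H|^2d\omega .$$
Finally, $\langle g,Zh\rangle=Kh(0)+\sqrt\beta\langle\upsilon,Kh\rangle$. Combining these three identities,
$$\|g-h\|^2+\|\upsilon-\sqrt\beta pg\|^2=p+\mathcal Q(\upsilon,h)-2Kh(0).$$
This equals $p-y$, by the equality case of (3.8). $\square$

We can now state the main result.

**Theorem 3.2.** *Consider (PG) with $N\ge2$, under (A1)–(A3).*

*(i) If $\Gamma_0\Gamma_1\le0$, then $V_T=V_T^{\rm sil}$ for every $T$.*

*(ii) If $\Gamma_0\Gamma_1>0$, let $\theta_*\in(1,2)$ solve $\mathcal B(\theta_*,\min\{k,\theta_*\})=0$. Then*
$$\boxed{\;V_T^{\rm sil}-V_T=\frac{Q_0D_0^2\,\alpha}{(\alpha+|A_0|)^2\,e^{\mathcal S(\theta_*,\min\{k,\theta_*\})}+\beta}\;T+O(\sqrt T).\;}$$
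*The coefficient of $T$ is $\frac12Q_0D_0^2y_*$. The strategy (3.23) built from $(\theta_*,\kappa_*)$ attains $V_T$ up to $O(\sqrt T)$.*

*Proof.* (i) Here $\gamma\le0$. Taking $\varphi=X$ in (3.3) gives $\langle X_0,X^{(N)}\rangle\le0$, with $X=0$ if $\gamma=0$. Hence $\mathcal J_T\ge\|X_0\|^2+\|U\|^2$, which is the cost of the same control under silence.

(ii) The multiplier of $(\theta_*,\kappa_*)$ has $\operatorname{Re}z\ge0$, by Lemma 3.2(i). By (3.6), it suffices to consider strategies with $\mathcal J_T\le C_0T$. Propositions 3.1 and 3.2 then give
$$\inf\mathcal J_T=D_0^2(p-y_*)T+O(\sqrt T).$$
Now use (3.2) and (3.6). $\square$

**Remark 3.1.** On the whole time axis, followers who foresee $X_0$ satisfy $(\mu^2-\partial_t^2)X^{(N)}=\gamma X_0$. Their frequency response is thus $k$, whereas the leader would like it to be $1$. The identity $M\in\mathbb H^\infty$ says that under (3.23) the average moves like that of fully informed followers with response $\min\{k,\theta_*\}$. The noise removes overreaction at low frequencies and leaves the response at high frequencies intact.

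### 3.5 When private noise is needed

Fix $A_0,\beta,\mu$ and let $\gamma>0$ vary. Both $\mathcal B(k(0),k)$ and $\mathcal B(0,k)$ are continuous and strictly increasing in $\gamma$.

By (3.12), the first is negative at $\gamma=\mu^2$ and positive at $\gamma=2\mu^2$. The second is negative at $\gamma=2\mu^2$, and positive for large $\gamma$ by monotone convergence. Their zeros $\gamma_1$ and $\gamma_2$ therefore satisfy
$$\mu^2<\gamma_1<2\mu^2<\gamma_2 .$$
For $\gamma<\gamma_2$, there is a unique $\theta_0\in(0,2)$ with $\mathcal B(\theta_0,k)=0$, and we put $y_{\rm pub}=\mathcal Y(\theta_0,k)$. For $\gamma\ge\gamma_2$, we put $y_{\rm pub}=0$.

**Theorem 3.3.** *Consider (PG) with $N\ge2$, under (A1)–(A3) and $\gamma>0$.*

*(i) We have $V_T^{\rm sil}-V_T^{\rm pub}=\frac12Q_0D_0^2y_{\rm pub}T+O(\sqrt T)$.*

*(ii) If $\gamma\le\gamma_1$, then $y_*=y_{\rm pub}$, and full disclosure is optimal up to $O(\sqrt T)$. If $\gamma>\gamma_1$, then $y_*>y_{\rm pub}$.*

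*(iii) Suppose $A_0<0$ and $\Gamma_0\Gamma_1>2(1-\Gamma)$. Then $y_{\rm pub}=0$ for all small $R$, while $y_*\to p$ as $R\downarrow0$.*

By (3.6), part (iii) means that private messages can remove almost all of the long-run cost of the leader's noise in cases where public messages remove none of it.

*Proof.* (i) For $\gamma<\gamma_2$, apply Propositions 3.1 and 3.2 to $(\theta_0,k)$, and recall that $\mathcal D_T=0$ for public policies.

For $\gamma\ge\gamma_2$, apply Lemma 3.2 to the balanced pair $(0,\kappa)$ with $\kappa=\gamma_2k/\gamma\le k$. Then $\operatorname{Re}z<0$, $Z(\alpha)=0$ and
$$\Delta_z=2\operatorname{Re}z\,(1/k-1/\kappa)\ge0 .$$
So $z$ is a multiplier with $y(z)=0$, and silence attains the resulting bound.

(ii) We have $k(0)\le\theta_*$ exactly when $\mathcal B(k(0),k)\le0$, that is, when $\gamma\le\gamma_1$. In this case $\kappa_*=k$, and Proposition 3.2 applies with the full policy. Otherwise $\kappa_*\ne k$, and Lemma 3.3, together with $y_*>0$, gives $y_*>y_{\rm pub}$.

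(iii) As $R\downarrow0$, $k$ increases pointwise to the constant $\Gamma_0\Gamma_1/(1-\Gamma)>2$. By monotone convergence, $\mathcal B(0,k)$ is eventually positive. So is $\mathcal B(\theta,\min\{k,\theta\})$, for each fixed $\theta\in(1,2)$. Thus $y_{\rm pub}=0$ eventually, $\theta_*\to1$, and $\kappa_*\to1$ pointwise.

For $R\le1$, the integrand of $\mathcal S$ in $\omega$ is at most $C\log(2+\omega^2)/(a^2+\omega^2)$. Hence $\mathcal S\to0$ and $y_*\to1/(\alpha+a)=p$. $\square$

The band-limited noise is forced by optimality.

**Theorem 3.4.** *Consider (PG) with $N\ge2$, under (A1)–(A3) and $\gamma>0$. For every asymptotically optimal family of strategies, the measures $S_T\,d\omega$ converge weakly to $S_*\,d\omega$, with $S_*$ given by (3.24).*

*If $\gamma>\gamma_1$, no such family has the form*
$$\tilde X_i(t)=\sum_{j=1}^d\int_0^tc_{ij}(t-r)\,d\tilde W_j(r)+\varrho_i(t),\qquad\|\varrho_i\|=o(\sqrt T),\tag{3.25}$$
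*with independent Brownian motions $\tilde W_j$, and with $d$ and $c_{ij}\in L^2(0,\infty)$ independent of $T$.*

*Proof.* Let $z$ be the multiplier of $(\theta_*,\kappa_*)$, and let $z'\in\mathbb H^\infty$. For small $|\lambda|$,
$$\Delta_{z+\lambda z'}/\Delta_z=1+\lambda\delta_1+\lambda^2\delta_2$$
with bounded functions $\delta_1,\delta_2$. Hence $z+\lambda z'$ is a multiplier, and $y(z+\lambda z')$ is differentiable at $\lambda=0$.

Along the family, $\mathcal J_T/T\to D_0^2(p-y_*)$. Since $\mathcal D_T(z)\ge0$, Proposition 3.1 gives
$$\limsup_{T\to\infty}\lambda\,\mathcal D_T(z')\le D_0^2\big(y(z+\lambda z')-y(z)\big).$$
Let $\lambda\to0$ from both sides. It follows that $\mathcal D_T(z')$ converges, to a limit that is the same for all asymptotically optimal families.

For $\ell\ge0$, take for $z'$ the Laplace transform of $(e^{-\nu|t-\ell|}+e^{-\nu|t+\ell|})/(2\nu)$, $t\ge0$. Then $\operatorname{Re}z'=\cos(\ell\omega)/(\nu^2+\omega^2)$. Thus
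$$\frac1{2\pi}\int\cos(\ell\omega)S_T\,d\omega=\frac1{NT}\sum_i\big\langle\chi\tilde X_i,(\chi\tilde X_i)(\cdot+\ell)\big\rangle\tag{3.26}$$
has a limit that does not depend on the family. For the strategy (3.23), Proposition 3.2 identifies this limit as $\frac1{2\pi}\int\cos(\ell\omega)S_*\,d\omega$. The measures are even, so Lévy's continuity theorem gives weak convergence.

Under (3.25), formula (3.26) shows that the limiting density is $\frac1N\sum_{i,j}|\hat c_{ij}|^2$. Each $\hat c_{ij}\in\mathbb H^2$ then vanishes a.e. outside a compact interval, and so is zero by (H2). But $S_*\not\equiv0$ when $\gamma>\gamma_1$. $\square$

**Remark 3.2.** The form (3.25) includes the output of every stable, time-invariant, finite-dimensional linear system driven by white noise. It also includes every time-invariant causal linear response to $W_0$ with square-integrable kernel, whatever the delays.

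## 4 LQ Stackelberg MF teams with disclosure

### 4.1 MF teams for the $N$ followers

Since $\sum_i\tilde x_i=0$,
$$\sum_i(x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta)^2=\sum_i\tilde x_i^2+N\big((1-\Gamma)x^{(N)}-\Gamma_1x_0-\eta\big)^2 .$$
So $\sum_iJ_i$ is the functional $\Phi$ of (3.4), with
$$q=(1-\Gamma)Q,\qquad\tilde q=Q.\tag{4.1}$$
Section 3 used only that the followers minimize $\Phi$ and that $q,\tilde q>0$.

### 4.2 Optimal strategy of the leader

The constants $\mu$ and $\gamma$ obtained from (4.1) do not involve $N$. We therefore have the following result.

**Theorem 4.1.** *Under (A1)–(A3) and $N\ge2$, Theorems 3.1–3.4 hold for (PS), with the social optimum in place of the Nash equilibrium and with the weights (4.1). The quantities $\theta_*$, $y_*$, $y_{\rm pub}$ and $S_*$ do not depend on $N$.*

Write $y_*^{G}(N)$ and $y_*^{S}$ for the value of $y_*$ in (PG) and (PS).

**Theorem 4.2.** *Assume (A1)–(A3), $N\ge2$ and $\Gamma_0\Gamma_1>0$.*

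*(i) If $0<\Gamma<1$, then $y_*^G(N)$ is strictly increasing in $N$ and exceeds $y_*^S$.*

*(ii) If $\Gamma<0$, then $y_*^G(N)$ is strictly decreasing in $N$ and is smaller than $y_*^S$.*

*Proof.* For $\omega\ne0$, the response
$$k(\omega)=\frac{bq\Gamma_0\Gamma_1}{A^2+b(1-\Gamma)q+\omega^2}$$
is strictly increasing in $q$. The pair (3.20) for a smaller $q$ therefore satisfies the hypotheses of Lemma 3.3 for a larger $q$. It differs from the optimal pair for the larger $q$ at high frequencies. Hence $y_*$ is strictly increasing in $q$. It remains to compare $(1-\Gamma/N)Q$ for different $N$, and with $(1-\Gamma)Q$. $\square$

## 5 Examples

**Example 5.1.** The simulation in [6] uses
$$A_0=0.05,\quad B_0=0.1,\quad A=-0.05,\quad B=0.05,\quad R=0.1,\quad\Gamma=0.8,$$
with $Q=Q_0=R_0=D_0=\Gamma_0=\Gamma_1=1$. These data satisfy (A2)–(A3). For competing followers, $q=1-0.8/N\ge0.6$, so
$$k(0)=\frac{10q}{1+2q}\ge\frac{30}{11}>2 .$$
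Hence $\gamma>\gamma_1$. Over long horizons, private disclosure beats every public policy for every $N\ge2$. For cooperating followers, the gain is positive but smaller.

**Example 5.2.** Let $B_0=0$ and $A_0=-\alpha<0$. Then $\theta_*$ and the fraction of the noise cost that is removed are given by
$$\theta_*+\int\min\{k,\theta_*\}\,dP=2,\qquad \frac{y_*}p=\theta_*\,\mathrm{GM}(\min\{k,\theta_*\}).$$
Since $\int k\,dP=\gamma/(\mu(\mu+\alpha))$, the thresholds are
$$\gamma_1=\frac{2\mu^2(\mu+\alpha)}{2\mu+\alpha},\qquad\gamma_2=2\mu(\mu+\alpha).$$
Take $\alpha=\mu=1$ and $\gamma=24\pi/(7\pi-3\sqrt3)\approx4.49$. Then $\gamma>\gamma_2=4$, so public messages gain nothing in the long run. The substitution $\omega=\tan t$ gives $\theta_*=\gamma/4$, the noise band $|\omega|\le\sqrt3$, and
$$\frac{y_*}p=\frac{\gamma^2}{16}\exp\Big(\frac4\pi\int_0^{\pi/6}\log(2\sin t)\,dt\Big)\approx0.66 .$$
Private messages to just two followers thus remove about two thirds of the leader's noise cost.

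## 6 Conclusions

For the scalar Stackelberg MF model under (A1)–(A3), we have determined the leader's long-run gain from choosing its control and its private messages jointly, for every $N\ge2$. The optimal policy caps the followers' frequency response. When the cap binds, it requires band-limited disagreement among them.

Except when silence is optimal, the value is obtained only up to $O(\sqrt T)$, and we do not know whether this error is sharp. The exact finite-horizon optimum, vector states, and the excluded cases $A_0=0$ and $A_0=A>0$ remain open.
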